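# Finite Identification and Convergence in Stronger Norms for Generalized Mixed Equilibrium Problems and Bregman Totally Quasi-asymptotically Nonexpansive Mappings in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider countably many monotone generalized mixed equilibrium problems and fixed-point closed Bregman totally quasi-asymptotically nonexpansive mappings with a common solution in a reflexive Banach space. The Bregman function is coercive, Gâteaux differentiable, locally uniformly convex and bounded on bounded sets. Given any sequence of closed convex sets (or weakly closed sets, if the space is separable), we construct a shrinking iteration that converges strongly to a common solution and eventually stays in each given set containing its limit. No nondegeneracy condition or error bound is assumed. As a consequence, one iteration converges in each of countably many prescribed lower semicontinuous norms, whenever its limit lies in a prescribed set that is separable for that norm. The limit is within a chosen Bregman distance $\varepsilon>0$ of the nearest solution, and no deterministic method based on evaluations of the mappings can always achieve identification with $\varepsilon=0$. For countable families in separable spaces, we characterize the metric-space-valued functions of a unique solution that such a method can approximate. Our iteration attains each of them.

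**MSC:** 47H10; 47J25; 65K15

**Keywords:** generalized mixed equilibrium problems; Bregman totally quasi-asymptotically nonexpansive mappings; finite identification; reflexive Banach spaces

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real reflexive Banach space $E$. Given $g:C\times C\to\mathbb R$, $\phi:C\to\mathbb R$ and $\psi:C\to E^*$, the generalized mixed equilibrium problem asks for $x\in C$ with

$$G(x,y):=g(x,y)+\langle\psi(x),y-x\rangle+\phi(y)-\phi(x)\ge0\qquad\forall y\in C.\tag{1.1}$$

We write $GMEP(g,\phi,\psi)$ for its solution set. Special cases are variational inequalities ($g=0$, $\phi=0$), convex minimization ($g=0$, $\psi=0$) and the equilibrium problem of Blum and Oettli [1] ($\phi=0$, $\psi=0$).

In 1967, Bregman [2] introduced the distance $D_f$ associated with a convex function $f$. In 2008, Takahashi, Takeuchi and Kubota [3] introduced the shrinking projection method in Hilbert spaces. In 2010, Reich and Sabach [4] used Bregman projections to solve fixed point and equilibrium problems in reflexive spaces. Bregman totally quasi-asymptotically nonexpansive mappings were then treated by Chang et al. [5], by Ni and Yao [6], who allowed countable families, and by Zhu and Huang [7].

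In 2023, Jantakarn and Kaewcharoen [8] studied the following iteration for $\Omega=F(T)\cap GMEP(g,\phi,\psi)$, in the notation of Section 2:

$$\begin{cases}x_1=u\in C,\qquad u_n=\operatorname{Res}(T^nx_n),\\ Y_n=\{z\in C: D_f(z,u_n)\le D_f(z,x_n)+\xi_n\},\\ Z_n=Y_1\cap\dots\cap Y_n,\qquad x_{n+1}=\operatorname{proj}^f_{Z_n}(u),\end{cases}\tag{1.2}$$

where $\xi_n=v_n\sup_{p\in\Omega}\zeta(D_f(p,x_n))+\mu_n$.

**Theorem 1.1** ([8, Theorem 3.1]). *Let $f:E\to\mathbb R$ be a coercive Legendre function that is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Let $(g,\phi,\psi)$ be a monotone triple. Let $T$ be closed, uniformly asymptotically regular and Bregman totally quasi-asymptotically nonexpansive. If $\Omega$ is nonempty and bounded, then (1.2) converges strongly to $\operatorname{proj}^f_\Omega(u)$.*

Among related results, Bauschke, Chen and Wang [9] need only fixed-point closedness for Bregman quasi-nonexpansive mappings in Euclidean spaces. In 2026, Uba [10] treated countably many mappings, bifunctions and variational inequalities in uniformly convex and uniformly smooth spaces.

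These theorems give convergence in the norm of $E$. This does not transfer the structure of the solution to the iterates. The limit may be sparse, or lie on a face of $C$, although no iterate does (see Section 4). In $L^2$ the limit may be smooth while every iterate is unbounded.

The first issue is known in finite-dimensional optimization as *identification*. Burke and Moré [11] and Hare and Lewis [12] obtain it under nondegeneracy conditions. Facchinei, Fischer and Kanzow [13] determine the active constraints without strict complementarity by using an error bound. Fadili, Malick and Peyré [14] identify an enlarged active set in degenerate problems.

In this paper we strengthen the conclusion of Theorem 1.1 to address both issues.

- Theorem 3.2 gives strong convergence together with finite identification of any countable list of closed convex sets, or of weakly closed sets when $E$ is separable. It also bounds how often the iterates enter or leave each set. The limit is within a chosen Bregman distance $\varepsilon$ of $\operatorname{proj}^f_\Omega(u)$.
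- Corollary 3.3 recovers Theorem 1.1. Corollaries 3.4 and 3.5 give convergence in stronger norms, and finite termination, when the solution lies in suitable prescribed sets.
- Theorem 3.7 shows, for countable families in separable spaces, that any metric mode of convergence obtainable by a deterministic evaluation method is obtained by our iteration with a suitable list. Theorem 3.9 shows that the tolerance $\varepsilon$ cannot be removed.

We know of no earlier theorem with these conclusions in this setting. We also dispense with asymptotic regularity, boundedness of $\Omega$ and Fréchet differentiability, but these relaxations are secondary.

Our selection rule adapts the forcing argument of the low basis theorem of Jockusch and Soare [15]; see [16] for its uniform version. Neumann [17] studied fixed point sets through outer approximation in the weak topology. The $F_\sigma$ condition in Theorem 3.7 has a counterpart in the hypothesis testing criterion of Dembo and Peres [18]. Theorem 3.9 uses a resisting oracle in the manner of [19].

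## 2. Preliminaries

We always assume that $f:E\to\mathbb R$ is convex and satisfies the following conditions.

- **(F1)** $f$ is Gâteaux differentiable and bounded on bounded sets.
- **(F2)** $f$ is coercive: $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
- **(F3)** $f$ is locally uniformly convex: $J(x,y_n)\to0$ implies $y_n\to x$, where $J(x,y)=\frac12f(x)+\frac12f(y)-f(\frac{x+y}2)$.

The Bregman distance is
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$
By (F1), $f$ is Lipschitz and $\nabla f$ is bounded on bounded sets, and $\nabla f$ is norm-to-weak\* continuous [20]. Hence $D_f(y,\cdot)$ is continuous. By (F3), $f$ is strictly convex.

Each difference $D_f(\cdot,w)-D_f(\cdot,x)$ is continuous and affine. For every $w$,

$$J(x,y)=\tfrac12D_f(x,w)+\tfrac12D_f(y,w)-D_f(\tfrac{x+y}2,w).\tag{2.1}$$

Taking $w=\frac{x+y}2$, $w=y$ and $w=x$ gives

$$D_f(x,\tfrac{x+y}2)\le2J(x,y)\le\min\{D_f(x,y),D_f(y,x)\}.\tag{2.2}$$

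If $\kappa:\mathbb R\to\mathbb R$ is convex and differentiable, then $s\kappa'(s)-\kappa(s)$ is nondecreasing for $s\ge0$. Therefore, for $x,d\in E$,

$$s\mapsto D_f(x,x+sd)\ \text{ is nondecreasing on }[0,\infty).\tag{2.3}$$

**Remark 2.1.** The function in Theorem 1.1 satisfies (F1)–(F3). Only (F3) needs comment. Total convexity on bounded sets gives $\inf\{D_f(x,w):\|w-x\|=\delta\}>0$ for every $\delta>0$. By (2.3) the same holds with $\|w-x\|\ge\delta$, and (F3) follows from (2.2).

**Lemma 2.2.** *If $z_n\to x$ and $D_f(z_n,w_n)\to0$, then $w_n\to x$.*

*Proof.* Otherwise $\|w_n-z_n\|\ge\delta>0$ along a subsequence. Choose $w_n'\in[z_n,w_n]$ with $\|w'_n-z_n\|=\delta$. By (2.3) and (2.2), $J(z_n,w'_n)\to0$. Since $f$ is Lipschitz on bounded sets, $J(x,w_n')\to0$. Thus $w_n'\to x$, a contradiction. ∎

If $K$ is nonempty, closed and convex, then $D_f(\cdot,x)$ has a unique minimizer $\operatorname{proj}^f_K(x)$ on $K$. Its first-order condition is the usual inequality

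$$D_f(y,\operatorname{proj}^f_K(x))+D_f(\operatorname{proj}^f_K(x),x)\le D_f(y,x)\qquad\forall y\in K.\tag{2.4}$$

**Definition 2.3.** A mapping $T:C\to C$ with fixed point set $F(T)$ is

(a) *fixed-point closed* [9] if $z_n\to z$ and $Tz_n\to z$ imply $Tz=z$;

(b) *uniformly asymptotically regular* if $\sup_{x\in C}\|T^{n+1}x-T^nx\|\to0$;

(c) *Bregman totally quasi-asymptotically nonexpansive* if $F(T)\neq\emptyset$ and
$$D_f(p,T^nx)\le D_f(p,x)+v_n\zeta(D_f(p,x))+\mu_n\qquad(n\ge1,\ x\in C,\ p\in F(T)),\tag{2.5}$$
where $v_n,\mu_n\ge0$ tend to $0$, and $\zeta:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing with $\zeta(0)=0$;

(d) *Bregman quasi-nonexpansive* if (c) holds with $v_n=\mu_n=0$.

Every closed mapping, that is, every mapping with closed graph, is fixed-point closed.

We call $(g,\phi,\psi)$ a *monotone triple* if $\phi$ is convex and lower semicontinuous, $\psi$ is continuous and monotone, and for all $x,y,z\in C$:

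- **(C1)** $g(x,x)=0$;
- **(C2)** $g(x,y)+g(y,x)\le0$;
- **(C3)** $\limsup_{t\downarrow0}g(tz+(1-t)x,y)\le g(x,y)$;
- **(C4)** $g(x,\cdot)$ is convex and lower semicontinuous.

The bifunction $G$ in (1.1) then also satisfies (C1)–(C4). For such a bifunction and a coercive Gâteaux differentiable $f$, [4, Lemma 1] gives, for each $w\in E$, a point $z\in C$ with

$$G(z,y)+\langle\nabla f(z)-\nabla f(w),y-z\rangle\ge0\qquad\forall y\in C.\tag{2.6}$$

This point is unique by (C2) and strict convexity. We denote it by $\operatorname{Res}(w)$.

In (2.6), $\psi$ is evaluated at $z$, and we read Theorem 1.1 in this way. In [8], $\psi$ is printed at the input $w$. With that reading (2.8) below can fail: for $C=\mathbb R$, $f(x)=x^2/2$, $g=0$, $\phi=0$ and $\psi(x)=3x$, one would get $z=-2w$.

The next two lemmas are standard (compare [1, 4, 5]). We prove them under our assumptions.

**Lemma 2.4.** *For a monotone triple, $GMEP(g,\phi,\psi)=\{p\in C:G(y,p)\le0\ \forall y\in C\}$, and this set is closed and convex. If $z=\operatorname{Res}(w)$, then*

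$$G(y,z)\le D_f(y,w)-D_f(y,z)-D_f(z,w)\qquad\forall y\in C,\tag{2.7}$$

$$D_f(p,z)+D_f(z,w)\le D_f(p,w)\qquad\forall p\in GMEP(g,\phi,\psi).\tag{2.8}$$

*Proof.* One inclusion follows from (C2). Conversely, suppose $G(\cdot,p)\le0$, and put $y_t=ty+(1-t)p$. Then
$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,p)\le tG(y_t,y),$$
so (C3) gives $G(p,y)\ge0$. Closedness and convexity follow from (C4).

The pairing in (2.6) equals the right side of (2.7), so (C2) gives (2.7). Taking $y=p$ gives (2.8). ∎

**Lemma 2.5.** *If $T$ is fixed-point closed and Bregman totally quasi-asymptotically nonexpansive, then $F(T)$ is closed and convex.*

*Proof.* Closedness is immediate. Let $p$ be a convex combination of $p_1,p_2\in F(T)$. The affine functions $a_n=D_f(\cdot,T^np)-D_f(\cdot,p)$ satisfy $\limsup_n a_n(p_j)\le0$ by (2.5). Hence $D_f(p,T^np)=a_n(p)\to0$. By Lemma 2.2, $T^np\to p$ and $T(T^np)\to p$, so $Tp=p$. ∎

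## 3. Main Results

For $i\in\mathbb N$, let $(g_i,\phi_i,\psi_i)$ be a monotone triple with bifunction $G_i$ and resolvent $\operatorname{Res}_i$. Let $T_i:C\to C$ be fixed-point closed and Bregman totally quasi-asymptotically nonexpansive, with data $v_{i,n},\mu_{i,n},\zeta_i$. Assume that
$$\Omega:=\bigcap_{i}\big(F(T_i)\cap GMEP(g_i,\phi_i,\psi_i)\big)\ne\emptyset.$$
By Lemmas 2.4 and 2.5, $\Omega$ is closed and convex. Fix $u\in C$ and put
$$\bar x=\operatorname{proj}^f_\Omega(u),\qquad h=D_f(\cdot,u),\qquad B(r)=\{z\in C:h(z)\le r\}\quad(r\ge0).$$
Each $B(r)$ is convex and weakly compact, and $\Delta(r):=\sup\{D_f(z,x):z,x\in B(r)\}$ is finite.

Let $i(n)$ take every value in $\mathbb N$ infinitely often, and set
$$\xi_n(r)=\max_{j\in\{n,n+1\}}\big(v_{i(n),j}\,\zeta_{i(n)}(\Delta(r))+\mu_{i(n),j}\big).$$

**Definition 3.1.** An *admissible list* is a sequence $(F_k)_{k\ge1}$ of weakly closed subsets of $E$ with at least one of these properties:

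(a) every $F_k$ is convex;

(b) for any two distinct points of $C$, some $F_k$ contains exactly one of them.

If $E$ is separable, every sequence of weakly closed sets extends to an admissible list. It suffices to add the closed balls of rational radius centered at the points of a countable dense set.

For sets $M$ and $F$, define
$$M\sqcap F=\begin{cases}M\cap F&\text{if }M\cap F\ne\emptyset\quad(F\text{ is accepted}),\\ M&\text{otherwise}\quad(F\text{ is rejected}).\end{cases}$$
Given a nonempty set $Z\subset B(r)$, put $M_0=Z$ and $t_0=r$. For $k\ge1$, let

$$s_k=t_{k-1}-2^{-k}r,\qquad M_k=(M_{k-1}\sqcap F_k)\sqcap B(s_k).\tag{3.1}$$

Put $t_k=s_k$ if $B(s_k)$ is accepted, and $t_k=t_{k-1}$ otherwise. Thus we alternate between trying the next set of the list and bisecting the range of $h$. The sets $S_k(Z,r):=M_k$ are nonempty and decreasing. By induction,

$$t_k-2^{-k}r\le h\le t_k\quad\text{on }S_k(Z,r).\tag{3.2}$$

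**Theorem 3.2.** *Let $f$ satisfy (F1)–(F3), and let the mappings and triples be as above, with $\Omega\neq\emptyset$. Let $(F_k)$ be an admissible list and let $\varepsilon>0$. Generate $\{x_n\}$ by*

$$\begin{cases}x_1=u,\qquad w_n=T_{i(n)}^nx_n,\qquad u_n=\operatorname{Res}_{i(n)}(w_n),\\ Y_n(r)=\big\{z\in C:\max\{D_f(z,u_n),D_f(z,T_{i(n)}w_n)\}\le D_f(z,x_n)+\xi_n(r)\big\},\\ Z_n(r)=B(r)\cap Y_1(r)\cap\dots\cap Y_n(r),\\ r_n=\min\{r\in\{0,\varepsilon,2\varepsilon,\dots\}:Z_n(r)\neq\emptyset\},\\ x_{n+1}\in S_n(Z_n(r_n),r_n),\end{cases}\tag{3.3}$$

*where the last choice is arbitrary. Then the sequence is well defined, and the following hold.*

*(i) $\{x_n\}$ converges strongly to a point $x^*\in\Omega$.*

*(ii) If $x^*\in F_k$, then $x_n\in F_k$ for all large $n$. If $x^*\notin F_k$, then $x_n\notin F_k$ for all large $n$. The number of indices $n>k$ for which exactly one of $x_n,x_{n+1}$ lies in $F_k$ is less than*
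$$4^k\big(\lceil D_f(\bar x,u)/\varepsilon\rceil+1\big).$$

*(iii) $D_f(x^*,\bar x)<\varepsilon$. If every $F_k$ that contains $x^*$ also contains $\bar x$, then $x^*=\bar x$. If the list has finitely many distinct members, then $x^*=\bar x$ for all $\varepsilon$ below a positive threshold depending on the data.*

*Proof.* The proof has five steps.

**Step 1: The sequence is well defined, and $r_n$ is eventually constant.**

The conditions defining $Y_n(r)$ are continuous affine inequalities in $z$. Hence $Z_n(r)$ is convex and weakly compact. We claim that

$$x_1,\dots,x_n\in B(r)\quad\Longrightarrow\quad\Omega\cap B(r)\subset Z_n(r).\tag{3.4}$$

Let $p\in\Omega\cap B(r)$ and $m\le n$. Then $D_f(p,x_m)\le\Delta(r)$. By (2.5), both $D_f(p,w_m)$ and $D_f(p,T_{i(m)}w_m)$ are at most $D_f(p,x_m)+\xi_m(r)$. By (2.8), $D_f(p,u_m)\le D_f(p,w_m)$. So $p\in Y_m(r)$, which proves (3.4).

Put $\bar r=\varepsilon\lceil h(\bar x)/\varepsilon\rceil$. Clearly $x_1\in B(\bar r)$. If $x_1,\dots,x_n\in B(\bar r)$, then $\bar x\in Z_n(\bar r)$ by (3.4). Hence $r_n$ exists, $r_n\le\bar r$ and $x_{n+1}\in B(\bar r)$. By induction the sequence is well defined.

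Since $Z_{n+1}(r)\subset Z_n(r)$ for each $r$, the sequence $r_n$ is nondecreasing. It is therefore eventually constant. From now on, $r$ denotes its final value. Then

$$r<h(\bar x)+\varepsilon,\qquad x_n\in B(r),\qquad\Omega\cap B(r)\subset Z_n(r)\qquad\forall n.\tag{3.5}$$

**Step 2: The decisions in (3.1) stabilize.**

Fix $k$. For $n\ge k$, record the first $2k$ decisions made at iteration $n$, writing $0$ for acceptance and $1$ for rejection. Place $r_n$ in front of these digits, and call the resulting word $\omega_n$.

We claim that $\omega_n\le\omega_{n+1}$ lexicographically. This is clear if $r_n<r_{n+1}$. Suppose that $r_n=r_{n+1}$ and that the words agree before some position. Then both iterations test the same set at that position. They test it against $Z_n(r_n)\cap A$ and $Z_{n+1}(r_n)\cap A$ respectively, where $A$ is the intersection of the sets accepted so far. The second of these is contained in the first. Thus rejection at iteration $n$ forces rejection at iteration $n+1$, and the claim follows.

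There are at most $4^k(\bar r/\varepsilon+1)$ possible words, so $\omega_n$ changes fewer times than this. Moreover, for $n\ge k$, we have $x_{n+1}\in F_k$ exactly when $F_k$ is accepted at iteration $n$. This proves the bound in (ii).

It also follows that there are indices $n_1\le n_2\le\cdots$, with $n_k\ge k$, and weakly closed sets $E=A_0\supset A_1\supset\cdots$ such that

$$r_n=r,\qquad x_{n+1}\in S_k(Z_n(r),r)=Z_n(r)\cap A_k\qquad\forall n\ge n_k.\tag{3.6}$$

Here $A_k$ is the intersection of those sets $F_j$ and $B(s_j)$, $j\le k$, that are finally accepted.

**Step 3: The sequence converges strongly, and (ii) holds.**

Let
$$M=\bigcap_nZ_n(r)\cap\bigcap_kA_k.$$
By (3.6) and weak compactness, $M$ is nonempty and contains every weak cluster point of $\{x_n\}$. By (3.2) and (3.6),
$$|h(x_{n+1})-h(p)|\le2^{-k}r\qquad(p\in M,\ n\ge n_k).$$
So $h$ is constant on $M$, and $h(x_n)$ tends to that constant.

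If $F_k$ meets $M$, then it meets $Z_n(r)\cap A_{k-1}$ for every $n$, so it is finally accepted. Therefore

$$F_k\cap M\ne\emptyset\quad\Longrightarrow\quad M\subset F_k\ \text{ and }\ x_{n+1}\in F_k\ \ \forall n\ge n_k.\tag{3.7}$$

In case (a) of Definition 3.1, $M$ is a convex set on which the strictly convex function $h$ is constant. In case (b), (3.7) shows that $M$ cannot contain two points. In either case $M=\{x^*\}$ for some $x^*$.

Thus $x_n\rightharpoonup x^*$ and $h(x_n)\to h(x^*)$. By (2.1) and the weak lower semicontinuity of $h$,
$$\limsup_nJ(x^*,x_n)=h(x^*)-\liminf_nh\big(\tfrac{x^*+x_n}2\big)\le0.$$
Hence $x_n\to x^*$ by (F3). The remaining assertions of (ii) follow from (3.7) and the closedness of $F_k$.

**Step 4: The limit belongs to $\Omega$.**

Fix $i$, and let $n\to\infty$ through the indices with $i(n)=i$. Then $\xi_n(r)\to0$ and $D_f(x^*,x_n)\to0$. Since $x^*\in Y_n(r)$, Lemma 2.2 gives
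$$u_n\to x^*,\qquad T_iw_n\to x^*.$$
By (2.8), (2.5) and the continuity of $D_f(\bar x,\cdot)$,
$$D_f(u_n,w_n)\le D_f(\bar x,x_n)-D_f(\bar x,u_n)+v_{i,n}\zeta_i(D_f(\bar x,x_n))+\mu_{i,n}\to0.$$
So $w_n\to x^*$ by Lemma 2.2. As $T_i$ is fixed-point closed, $T_ix^*=x^*$.

For $y\in C$, (C4) and (2.7) give
$$G_i(y,x^*)\le\liminf_nG_i(y,u_n)\le\lim_n\big(D_f(y,w_n)-D_f(y,u_n)\big)=0.$$
By Lemma 2.4, $x^*\in GMEP(g_i,\phi_i,\psi_i)$. This proves (i).

**Step 5: Proof of (iii).**

By (2.4) and (3.5),
$$D_f(x^*,\bar x)\le h(x^*)-h(\bar x)\le r-h(\bar x)<\varepsilon.$$
Since $h(\bar x)\le h(x^*)\le r$, (3.5) gives $\bar x\in Z_n(r)$ for all $n$. Also, every set $B(s)$ containing $x^*$ contains $\bar x$. If the same is true of every $F_k$, then $\bar x$ lies in every $A_k$. Hence $\bar x\in M=\{x^*\}$.

Finally, suppose that the list has finitely many distinct members. Some neighborhood $U$ of $\bar x$ misses all members that do not contain $\bar x$. By (2.2) and (F3), there is $\varepsilon_0>0$ such that $D_f(y,\bar x)<\varepsilon_0$ implies $y\in U$. For $\varepsilon\le\varepsilon_0$ we get $x^*\in U$, and so $x^*=\bar x$. ∎

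Under the additional assumptions of [8] on $T$ and $\Omega$, only the choice of $x_{n+1}$ in (1.2) needs to change.

**Corollary 3.3.** *Suppose that there is a single triple and a single mapping $T$, that $T$ is uniformly asymptotically regular, and that $\Omega$ is bounded. Then Theorem 3.2 remains true when $Y_n(r)$ is replaced by the set $Y_n$ of (1.2). The case $F_k=E$ for all $k$ contains Theorem 1.1.*

*Proof.* By (2.5) and (2.8), $\Omega\subset Y_n$, so (3.4) holds. Since $\Omega$ and $\{x_n\}$ are bounded, $\xi_n\to0$. The omitted inequality served only to show that $Tw_n\to x^*$. This now follows from $w_n\to x^*$ and uniform asymptotic regularity.

If all $F_k=E$, then every accepted set contains $\operatorname{proj}^f_{Z_n}(u)$. We may therefore choose this point as $x_{n+1}$, which gives (1.2). Part (iii) gives $x^*=\bar x$. ∎

Different lists give different strengthenings of norm convergence, and countably many of them can be combined.

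**Corollary 3.4.** *Suppose that the following are given for $j\in\mathbb N$:*

- *a closed convex set $K_j\subset E$;*
- *a lower semicontinuous convex function $\Phi_j:C\to(-\infty,\infty]$;*
- *a lower semicontinuous seminorm $N_j:E\to[0,\infty]$, and a set $X_j\subset E$ with a countable $N_j$-dense subset.*

*Then there is one list of closed convex sets, depending only on these objects, for which the sequence in Theorem 3.2 satisfies, for every $j$:*

*(a) $x_n\in K_j$ for all large $n$ if and only if $x^*\in K_j$;*

*(b) $\Phi_j(x_n)\to\Phi_j(x^*)$;*

*(c) $N_j(x_n-x^*)\to0$ whenever $x^*\in X_j$.*

*Proof.* List the sets $K_j$, the sets $\{\Phi_j\le q\}$ with $q\in\mathbb Q$, and the sets $\{z:N_j(z-c)\le1/m\}$, where $m\in\mathbb N$ and $c$ runs through the countable dense subset of $X_j$. Apply Theorem 3.2(ii).

Part (a) is immediate. The sublevel sets give $\limsup_n\Phi_j(x_n)\le\Phi_j(x^*)$, and lower semicontinuity completes (b). If $x^*\in X_j$, then for each $m$ some listed $N_j$-ball of radius $1/m$ contains $x^*$. Hence $N_j(x_n-x^*)\le2/m$ for large $n$. ∎

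For example, let $E=L^p(O)$, where $1<p<\infty$ and $O\subset\mathbb R^d$ is bounded and open. For $1<q\le\infty$, the $W^{m,q}$ norm, extended by $+\infty$, is lower semicontinuous on $E$. Thus a single iteration has the following properties for all integers $m\ge0$ and all rational $q>1$:

- if $x^*\in W^{m,q}(O)$, it converges in $W^{m,q}(O)$;
- if $x^*\in C^m(\overline O)$, all derivatives up to order $m$ converge in $L^\infty(O)$.

The regularity of $x^*$ need not be known in advance, and the mappings need not preserve any of these spaces.

The next result puts the assumption on $\bar x$ instead of on the limit.

**Corollary 3.5.** *Assume the hypotheses of Theorem 3.2.*

*(a) Let $X$ be a separable reflexive Banach space continuously embedded in $E$. Let the list consist of the closed balls of $X$ with radii $1/m$ and centers in a countable dense subset of $X$. If $\bar x\in X$, then $x^*\in X$ and $\|x_n-x^*\|_X\to0$.*

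*(b) Let the list consist of the singletons of a countable set $Q$. If $\bar x\in Q$, then $x_n=x^*\in\Omega$ for all large $n$.*

*Proof.* Both lists consist of weakly compact convex sets, and both cover $\bar x$. If no listed set contained $x^*$, then Theorem 3.2(iii) would give $x^*=\bar x$, a contradiction. So $x^*\in X$ in (a) and $x^*\in Q$ in (b). Now apply Theorem 3.2(ii) as before. ∎

**Remark 3.6.** In a separable space, nonconvex structure can also be identified. For Hilbert–Schmidt operators on $\ell^2$, the sets $\{\operatorname{rank}\le k\}$ are defined by vanishing minors, so they are weakly closed. An admissible list containing them gives $\operatorname{rank}x_n=\operatorname{rank}x^*$ for large $n$ whenever $x^*$ has finite rank.

The intersection tests in (3.1) are assumed exact, as the projections in (1.2) are. For a convex list they are convex feasibility problems. Theorem 3.2(ii) bounds the number of changes, but not the time of the last one.

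We next determine how far Theorem 3.2 could be strengthened by any other procedure. A *method* is a deterministic rule of the following kind. At step $n$ it chooses an index $i$ and a point $q_n\in C$, receives $T_iq_n$, and produces an output $y_n$. Its choices and outputs are arbitrary functions of the answers received so far. When all triples vanish and a rule for choosing $x_{n+1}$ is fixed, (3.3) is a method if it repeats its latest output between iterations.

Let $\Phi$ map $C$ into a metric space $Y$. We say that $\Phi$ is of *weak class one on* $A\subset C$ if $\Phi(A)$ is separable and, for every open $V\subset Y$, the set $A\cap\Phi^{-1}(V)$ is the intersection of $A$ with a countable union of weakly closed sets.

**Theorem 3.7.** *Let $E$ be separable and reflexive, let $f$ satisfy (F1)–(F3), and let $\Phi:C\to Y$. The following are equivalent.*

*(1) $\Phi$ is of weak class one on $C$.*

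*(2) There is an admissible list for which $\Phi(x_n)\to\Phi(x^*)$ for all data and choices in Theorem 3.2.*

*(3) Some method satisfies $y_n\to\Phi(p)$ whenever $(T_i)$ is a sequence of fixed-point closed Bregman quasi-nonexpansive mappings whose only common fixed point is $p$.*

*Moreover, if some method has the property in (3) just for single mappings, then $\Phi$ is of weak class one on $C\setminus Q$ for some countable set $Q$.*

*Proof.* (1)⇒(2). Let $(V_m)$ be a countable base of $\Phi(C)$. Write each $\Phi^{-1}(V_m)$ as a countable union of weakly closed sets, and extend the collection of all these sets to an admissible list. If $\Phi(x^*)\in V_m$, then $x^*\in F_k\subset\Phi^{-1}(V_m)$ for some $k$. By Theorem 3.2(ii), $\Phi(x_n)\in V_m$ for large $n$.

(2)⇒(3). Run (3.3) with vanishing triples and output $\Phi(x_n)$.

We prove (3)⇒(1) and the last assertion together. By taking countable unions, it suffices to treat each nonempty set $C_R=\{z\in C:\|z\|\le R\}$ with $R\in\mathbb N$.

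The set $C_R$ is compact and metrizable in the weak topology. So there is a continuous surjection $\pi$ from $\Sigma=\{0,1\}^{\mathbb N}$ onto $(C_R,\text{weak})$ [21, Theorem 4.18]. Put
$$K_i(\sigma)=\overline{\operatorname{conv}}\{\pi(\tau):\tau\text{ and }\sigma\text{ have the same first }i\text{ digits}\}.$$
Every closed convex weak neighborhood of $\pi(\sigma)$ contains $K_i(\sigma)$ for large $i$. Hence $\bigcap_iK_i(\sigma)=\{\pi(\sigma)\}$.

*Sequences of mappings.* Take $T_i^\sigma=\operatorname{proj}^f_{K_i(\sigma)}$. These mappings are Bregman quasi-nonexpansive by (2.4). They are fixed-point closed because each takes values in its closed fixed point set. The first $n$ answers involve only finitely many digits of $\sigma$, so the output $y_n(\sigma)$ is locally constant on $\Sigma$. In this case put $Q=\emptyset$.

*Single mappings.* Let $T^\sigma$ fix $\pi(\sigma)$. For $x\ne\pi(\sigma)$, let $m(x)$ be the least $m$ with $\operatorname{dist}(x,K_m(\sigma))\ge1/m$, and put
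$$T^\sigma x=\operatorname{proj}^f_{K_{m(x)}(\sigma)}(x).$$
Then $T^\sigma$ is Bregman quasi-nonexpansive with $F(T^\sigma)=\{\pi(\sigma)\}$. Given $x\neq\pi(\sigma)$, choose $m$ with $\operatorname{dist}(x,K_m(\sigma))>1/m$. All $x'$ near $x$ satisfy $m(x')\le m$, and hence $\|T^\sigma x'-x'\|\ge1/m$. So $T^\sigma$ is fixed-point closed.

If $\tau$ shares the first $m(x)$ digits of $\sigma$, then $x\ne\pi(\tau)$ and $T^\tau x=T^\sigma x$. Let $O_n$ be the set of $\sigma$ for which the first $n$ queries differ from $\pi(\sigma)$, with $O_0=\Sigma$. It follows that $O_n$ is open and that the first $n$ answers are locally constant on it. Thus $y_n$ and $q_{n+1}$ are locally constant on $O_n$, and they take countably many values there. Let $Q$ be the countable set of all values of $q_{n+1}$ on $O_n$, for $n\ge0$. By induction, $\pi(\sigma)\notin Q$ implies $\sigma\in O_n$ for all $n$.

*Conclusion in both cases.* On $\Sigma'=\pi^{-1}(C_R\setminus Q)$, the functions $y_n$ are locally constant and converge pointwise to $\Phi\circ\pi$. They take countably many values, so $\Phi(C_R\setminus Q)$ is separable.

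Let $V\subset Y$ be open. The set of $\sigma\in\Sigma'$ with $\Phi(\pi(\sigma))\in V$ is the union, over $m,N\in\mathbb N$, of the relatively closed sets
$$\{\sigma\in\Sigma':\operatorname{dist}(y_n(\sigma),Y\setminus V)\ge1/m\ \ \forall n\ge N\}.$$
Each of these has the form $\Sigma'\cap L$ with $L\subset\Sigma$ compact. Its image under $\pi$ is $\pi(L)\setminus Q$, and $\pi(L)$ is weakly compact. Hence $\Phi$ is of weak class one on $C_R\setminus Q$. ∎

**Remark 3.8.** Two restrictions in our results cannot be dropped, even for a single mapping.

(a) *Separability in Corollary 3.4(c).* The set $C=\{z\in L^2(0,1):|z|\le1\}$ is nonseparable in the $L^\infty$ metric, and it stays so after a countable set is removed. So no method converges in $L^\infty$ to all bounded solutions.

(b) *Weak closedness in Definition 3.1.* Let $C$ be the unit ball of $\ell^2$ with the weak topology, let $S$ be the norm-closed unit sphere, and let $Q$ be countable. The set $C\setminus S=\bigcup_m(1-1/m)C$ is meager, so $S\setminus Q$ is comeager. Suppose that countably many weakly closed sets cover $S\setminus Q$. By Baire's theorem one of them has interior in $C$, so it contains a point outside $S\cup Q$. Thus the indicator of $S$ is not of weak class one on $C\setminus Q$, and no method identifies $S$.

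Finally, identification is incompatible with always reaching the exact nearest solution, even under the hypotheses of Theorem 1.1.

**Theorem 3.9.** *Let $E=\mathbb R^2$ be Euclidean, $f=\frac12\|\cdot\|^2$, $C=[-2,2]^2$, $u=(-2,0)$ and $F=\{0\}\times\mathbb R$. No method has both of the following properties for every firmly nonexpansive, uniformly asymptotically regular $T:C\to C$:*

*(a) $y_n\to\bar x=\operatorname{proj}^f_{F(T)}(u)$;*

*(b) if $\bar x\in F$, then $y_n\in F$ for all large $n$.*

*Proof.* Given a method, we first construct the answers and then a mapping that produces them. Put $a_0=1$, $I_0=[0,1]$ and $\chi_0=0$.

When the query $q_j$ is made, choose a nondegenerate closed interval $I_j\subset I_{j-1}$, of length at most $2^{-j}$, that misses the second coordinate of $q_j$. Put $a_j=a_{j-1}/2$ if $j\ge2$ and $y_{j-1}\notin F$, and put $a_j=a_{j-1}$ otherwise. Let $R_j=[-a_j,1]\times I_j$, so that $q_j\notin R_j$.

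Assume inductively that the earlier answers $z_l$ satisfy $\chi_l(z_l)>0$. Choose $\delta_j\in(0,1]$ with
$$\delta_j\operatorname{dist}(z_l,R_j)^2\le\chi_l(z_l)\qquad\forall l<j.\tag{3.8}$$
Define
$$\chi_j=\max\{\chi_{j-1},\ \delta_j\operatorname{dist}(\cdot,R_j)^2\},\qquad z_j=\operatorname*{argmin}_{z\in C}\big(\chi_j(z)+\tfrac12\|z-q_j\|^2\big),$$
and answer $z_j$.

The function $\chi_j$ is convex, vanishes exactly on $R_j$, and is at most $\operatorname{dist}(\cdot,R_j)^2$. If $z_j\in R_j$, then the objective at $z_j+t(q_j-z_j)$ is at most
$$\big(t^2+\tfrac12(1-t)^2\big)\|q_j-z_j\|^2.$$
For small $t>0$ this is less than its value at $z_j$, which is impossible. Hence $\chi_j(z_j)>0$, and the induction continues.

Let $a=\lim a_j$ and $\{s\}=\bigcap_jI_j$. The function $\chi=\sup_j\chi_j$ is finite, nonnegative and convex, with zero set $[-a,1]\times\{s\}$. Define
$$Tx=\operatorname*{argmin}_{z\in C}\big(\chi(z)+\tfrac12\|z-x\|^2\big).$$
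This proximal mapping is firmly nonexpansive, and $F(T)=[-a,1]\times\{s\}$. The numbers $\|T^{n+1}x-T^nx\|$ are nonincreasing, and their squares sum to at most $(\operatorname{diam}C)^2$. So $T$ is uniformly asymptotically regular.

We have $\chi\ge\chi_j$, with equality at $z_j$ by (3.8). Therefore $Tq_j=z_j$ for all $j$, and the run we constructed is the run of the method on $T$. Also $\bar x=(-a,s)$.

If infinitely many outputs lie outside $F$, then $a=0$ and (b) fails. Otherwise $a>0$ and the outputs eventually lie in $F$, so (a) fails. ∎

## 4. Numerical Example

We compare (1.2) and (3.3) on a degenerate problem for which the iterates can be computed exactly.

**Example 4.1.** Let $E=\mathbb R^2$, $f=\frac12\|\cdot\|^2$ and $C=[0,2]^2$. Let $T$ be the identity, with $v_n=\mu_n=0$. Take $g=0$, $\psi=0$ and $\phi(z)=\frac12\|z-p\|^2$, where $p=(0,1)$. Then $\Omega=\{p\}$. The constraint $z_1\ge0$ is active at $p$ with multiplier zero, so strict complementarity fails.

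Here $\operatorname{Res}(x)=(x+p)/2$, so both iterations add the inequality
$$\langle z-p,x_n-p\rangle\le\tfrac34\|x_n-p\|^2.$$
Start from $u=(1,1)$. Iteration (1.2) gives $x_n=((3/4)^{n-1},1)$, which never lies on the active face.

In (3.3), take $\varepsilon=1$, $F_1=\{z_2=0\}$, $F_2=\{z_1=0\}$ and $F_k=E$ for $k\ge3$. The wrong face is thus tried first. Choose $x_{n+1}$ to minimize $h$ on the selected set. Then $r_n=1$ for all $n$, and $B(1)=C$.

1. The first inequality is $z_1\le3/4$. The set $F_1$ is accepted and $B(1/2)$ is rejected, so $x_2=(3/4,0)$.
2. On $F_1$ the second inequality reads $z_1\le11/48$. Now $F_1$ is accepted, $B(1/2)$ is rejected and $F_2$ is accepted, so $x_3=(0,0)$.
3. The third inequality is $z_2\ge1/4$. From then on $F_1$ is rejected, while $B(1/2)$ and $F_2$ are accepted. Their intersection is $\{p\}$.

**Table 1.** The first five iterates.

| $n$ | Iteration (1.2) | Iteration (3.3) |
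|---|---|---|
| 1 | $(1,1)$ | $(1,1)$ |
| 2 | $(3/4,1)$ | $(3/4,0)$ |
| 3 | $(9/16,1)$ | $(0,0)$ |
| 4 | $(27/64,1)$ | $(0,1)$ |
| 5 | $(81/256,1)$ | $(0,1)$ |

Iteration (3.3) discards the wrong face and stays on the correct one from $n=4$ onward.

## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[2] L.M. Bregman, The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, USSR Comput. Math. Math. Phys. 7 (1967) 200–217.

[3] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008) 276–286.

[4] S. Reich, S. Sabach, Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces, Nonlinear Anal. 73 (2010) 122–135.

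[5] S.S. Chang, L. Wang, X.R. Wang, C.K. Chan, Strong convergence theorems for Bregman totally quasi-asymptotically nonexpansive mappings in reflexive Banach spaces, Appl. Math. Comput. 228 (2014) 38–48.

[6] R.-X. Ni, J.-C. Yao, The modified Ishikawa iterative algorithm with errors for a countable family of Bregman totally quasi-$D$-asymptotically nonexpansive mappings in reflexive Banach spaces, Fixed Point Theory Appl. (2015), doi:10.1186/s13663-015-0283-8.

[7] S. Zhu, J. Huang, Strong convergence theorems for equilibrium problem and Bregman totally quasi-asymptotically nonexpansive mapping in Banach spaces, Acta Math. Sci. 36 (2016) 1433–1444.

[8] K. Jantakarn, A. Kaewcharoen, Strong convergence theorem for generalized mixed equilibrium problem and Bregman totally quasi-asymptotically nonexpansive mappings in reflexive Banach spaces, Thai J. Math. 21 (2023) 153–169.

[9] H.H. Bauschke, J. Chen, X. Wang, A Bregman projection method for approximating fixed points of quasi-Bregman nonexpansive mappings, arXiv:1309.6402 (2013).

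[10] M.O. Uba, Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints, arXiv:2608.04427 (2026).

[11] J.V. Burke, J.J. Moré, On the identification of active constraints, SIAM J. Numer. Anal. 25 (1988) 1197–1211.

[12] W.L. Hare, A.S. Lewis, Identifying active constraints via partial smoothness and prox-regularity, J. Convex Anal. 11 (2004) 251–266.

[13] F. Facchinei, A. Fischer, C. Kanzow, On the accurate identification of active constraints, SIAM J. Optim. 9 (1998) 14–32.

[14] J. Fadili, J. Malick, G. Peyré, Sensitivity analysis for mirror-stratifiable convex functions, SIAM J. Optim. 28 (2018) 2975–3000.

[15] C.G. Jockusch, R.I. Soare, $\Pi^0_1$ classes and degrees of theories, Trans. Amer. Math. Soc. 173 (1972) 33–56.

[16] V. Brattka, M. de Brecht, A. Pauly, Closed choice and a uniform low basis theorem, Ann. Pure Appl. Logic 163 (2012) 986–1008.

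[17] E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, Log. Methods Comput. Sci. 11 (4) (2015), arXiv:1506.05127.

[18] A. Dembo, Y. Peres, A topological criterion for hypothesis testing, Ann. Statist. 22 (1994) 106–117.

[19] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[20] R.R. Phelps, Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

[21] A.S. Kechris, Classical Descriptive Set Theory, Springer, 1995.
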